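# Polynomial Time Inference of Irredundant Context-free Transformations with a Fixed Number of Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Arimura, Ishizaka and Shinohara showed that certain context-free term transformations (CFT) with two clauses can be inferred from positive data, consistently and conservatively, with polynomial update time. We give such an algorithm for any fixed number of clauses and any fixed arity, provided that the target is *irredundant*: no derivation computes an answer that is an instance of the answer of another derivation. The alphabet must have infinitely many constants, or a non-constant functor that programs do not use. The conjectures obey the same bounds as the target but need not be irredundant. Heads may be arbitrarily large, overlap and repeat variables, and fixed numbers of auxiliary predicates and body atoms are allowed.

We also show that irredundancy cannot be dropped. For some $k$, over any alphabet with enough unary functors and constants, no computable conservative machine that conjectures CFTs with a bounded number of clauses identifies all $k$-clause CFTs of arity two.

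## 1 Introduction

We ask which recursive Prolog programs can be inferred efficiently from true facts alone. Shinohara [Shi90] proved that linear Prolog programs with at most $k$ clauses are identifiable from positive data, but gave no time bound. Arimura, Ishizaka and Shinohara [AIS92] sought an efficient version for Shapiro's context-free transformations [Sha81]. They obtained one for two-clause programs with a flat base case and a uniqueness condition, together with pairs of facts.

Let $\mathrm{CF}(k,m,b,s)$ be the class of context-free programs with at most $k$ clauses, at most $b$ atoms in a body, and $s$ predicates of arity $m$ (Definition 1). The transformations form the class $\mathrm{CFT}(k,m)=\mathrm{CF}(k,m,1,1)$. Call an alphabet *open* if it has infinitely many constants, or if it is finite and has a non-constant functor that occurs only in data. We prove two results.

**Theorem A.** Fix $k,m,b,s$ and an open alphabet. There is a consistent and conservative inference machine, with polynomial update time and conjectures in $\mathrm{CF}(k,m,b,s)$, that identifies from positive data the model of every irredundant program in $\mathrm{CF}(k,m,b,s)$.

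**Theorem B.** There are a number $k$ and a finite set $\Sigma_*$ of functors such that the following holds over every alphabet in which programs may use $\Sigma_*$. For no $k'$ does a computable conservative machine with conjectures in $\mathrm{CFT}(k',2)$ identify from positive data all models of programs in $\mathrm{CFT}(k,2)$.

The criterion is Angluin's [Ang79], as in [AIS92], except that the conjectures may range over a larger class than the targets. Polynomial update time can sometimes be obtained by postponing work [Pit89], even under further restrictions on the machine [CK09]. The machine of Theorem A postpones nothing. It is correct as soon as the target is the least model in its conjecture class that contains the sample. Theorem B holds whatever the running time. Angluin [Ang80] separated conservative from unrestricted inference by a family built for that purpose; Theorem B finds such a separation in Shapiro's class.

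Irredundancy is much weaker than determinism. For example, the usual program for list membership proves $member(a,[a,a])$ in two ways. However, its answers to the most general query,

$$member(X,[X|Y]),\quad member(X,[A,X|Y]),\quad member(X,[A,B,X|Y]),\ \ldots$$

are pairwise incomparable, so it is irredundant. Every union of $k$ tree pattern languages, and every language treated in [AIS92], has an irredundant program (Proposition 4). The theorem of [AIS92] remains stronger in two respects: it needs only three symbols in the alphabet, and its conjectures stay inside its target class.

Among other earlier results, the $k$-mmg algorithm [ASO93] handles any fixed number of clauses, but no recursion. Ishizaka, Arimura and Shinohara [IAS92] treat a two-clause class with unbounded bodies. Their conservative algorithm needs the base clause as a hint. Krishna Rao [Rao00] enlarges the classes known to be identifiable from positive data. Cohen [Coh95] learns function-free programs with one recursive clause from equivalence queries. Shoudai et al. [SMSU26] obtain polynomial update time for clause systems on graphs, using membership queries and a fixed finite family of head shapes.

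A conservative machine must never conjecture a proper superset of a possible target, and there can be exponentially many programs to choose from. Our algorithm makes no inclusion tests. It orders atoms lexicographically and adds clauses so that the first new answer comes as late as possible. This leaves polynomially many candidates, among which it chooses by counting derivations. Section 3 introduces the order, Section 4 constructs the candidates, and Section 5 makes the choice. Section 6 proves Theorem B.

## 2 Preliminaries

### 2.1 Tree patterns

An *alphabet* $\Sigma$ is an effectively given set of functors with arities, containing at least one constant. Functors are coded by strings and ordered by their codes. Ground terms range over $\Sigma$, and programs may use a subset $\Sigma_0\subseteq\Sigma$. The alphabet is *open* if either

- $\Sigma_0=\Sigma$ has infinitely many constants, or
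- $\Sigma$ is finite and $\Sigma\setminus\Sigma_0$ contains a functor of positive arity.

We identify atoms, and clauses, that differ by a renaming of variables. We write $L(A)$ for the set of ground instances of an atom $A$, and $\sharp X$ for the cardinality of a set $X$. The *rank* $\rho(A)$ is the number of occurrences of functors and variables in $A$ minus the number of distinct variables.

**Lemma 1 ([Rey70])** If $B$ is a proper instance of $A$, then $\rho(A)<\rho(B)$.

**Proof.** Let $B=A\tau$, and let $x$ range over the variables of $A$. Then $\rho(B)-\rho(A)$ is at least the total size of the terms $x\tau$ minus the number of distinct variables in them. This is positive unless $\tau$ is a renaming. □

### 2.2 Logic programs

Fix $k,m,b,s\ge1$ and $s$ predicate symbols of arity $m$. One of them, $p$, is observed. The others are auxiliary.

**Definition 1** A clause $q(t_1,\ldots,t_m)\ {:}{-}\ B_1,\ldots,B_r$ is *context-free* if

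(a) the arguments of the body atoms are mutually distinct variables, called *holes*;

(b) the $i$-th argument of each body atom occurs exactly once in the head, and this occurrence is in $t_i$;

(c) if $r>0$, the head contains a functor.

It is a *fact* if $r=0$ and a *rule* otherwise. The class $\mathrm{CF}=\mathrm{CF}(k,m,b,s)$ consists of the sets of at most $k$ context-free clauses with $r\le b$.

Variables other than holes are unrestricted. For $b=s=1$, condition (c) excludes only the tautology. Until Section 6, "program" means a member of CF, and the degrees of polynomial bounds depend on $k,m,b,s$.

A *derivation* of a program $P$ is a finite ordered tree labelled by clauses of $P$. A node has one child for each body atom, and the head of that child has the predicate of that atom. The *answer* $ans(d)$ of a derivation $d$ is defined recursively. Take the head at the root, and replace the holes of the $j$-th body atom by the arguments of the answer of the $j$-th subtree, with variables renamed apart.

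Except for subderivations, we require the root predicate to be $p$. The ground $p$-atoms of the least Herbrand model then form the set

$$M(P)=\bigcup_d L(ans(d)),$$

which we call the *model* of $P$. The answers are the computed answers of the query $p(x_1,\ldots,x_m)$, as in [FLMP89]. For two clauses they form the sequence $\mathcal J_P$ of [AIS92].

The rank of an answer is the sum of the ranks of the heads in its derivation. The head of a rule has positive rank. Hence a derivation whose answer has rank $r$ has at most $br+1$ nodes.

A *subatom* of $p(w_1,\ldots,w_m)$ is an atom $q(u_1,\ldots,u_m)$ in which $u_i$ is a subterm of $w_i$. For a finite set $S$ of ground $p$-atoms, an *$S$-clause* is a context-free clause with at most $b$ body atoms whose head generalizes a subatom of a member of $S$. There are finitely many $S$-clauses, and a proof of a member of $S$ uses no other clauses.

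**Lemma 2** Whether $w\in M(P)$ is decidable in polynomial time.

**Proof.** Decide the polynomially many subatoms of $w$ in order of size. Matching a head against a subatom determines the body atoms, and these are smaller subatoms. □

### 2.3 Inductive inference from positive data

An *inference machine* reads an enumeration of a nonempty language $L$ and outputs a program after each example. It *identifies* $L$ if, on every enumeration, its outputs converge to a program with model $L$. It is *consistent* if each conjecture explains all examples read so far. It is *conservative* if it keeps every conjecture that still does so. It has *polynomial update time* if each conjecture is computed in time polynomial in the total length of those examples.

The next lemma is a form of Shinohara's theorem [Shi90]. We include a proof because our alphabet may be infinite.

**Lemma 3** Every set $L$ of ground $p$-atoms has a finite subset $T$ such that $T\subseteq M(R)$ implies $L\subseteq M(R)$ for all $R\in\mathrm{CF}$.

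**Proof.** For each program $K$ with $L\not\subseteq M(K)$, choose $w_K\in L\setminus M(K)$. Start from the empty program. Whenever such a $K$ with fewer than $k$ clauses arises, extend it in all possible ways by one new $\{w_K\}$-clause. Finitely many programs arise. Let $T$ be the set of their chosen atoms.

Suppose $T\subseteq M(R)$, and let $K\subseteq R$ be maximal among the programs that arise. If $L\not\subseteq M(K)$, then $w_K\in M(R)\setminus M(K)$. So $R\setminus K$ contains a $\{w_K\}$-clause, contrary to maximality. □

## 3 Least Herbrand models of irredundant programs

**Definition 2** A program is *irredundant* if it has no two distinct derivations $d,d'$ such that $ans(d)$ is an instance of $ans(d')$.

Every subset of an irredundant program is irredundant. Figure 1 shows three examples. For `shuffle`, comparable answers have third arguments of the same length. They therefore have the same rank and coincide, and the answer determines the derivation.

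```
member(X,[X|Y]).
member(X,[A|Y]):- member(X,Y).

shuffle([],[],[]).
shuffle([A|X],Y,[A|Z]):- shuffle(X,Y,Z).
shuffle(X,[A|Y],[A|Z]):- shuffle(X,Y,Z).

mirror(leaf(A),leaf(A)).
mirror(t(X,Y),t(V,U)):- mirror(X,U), mirror(Y,V).
```

Figure 1: Irredundant programs

**Proposition 4**

(a) A program with pairwise non-unifiable heads is irredundant.

(b) Every set of facts has an irredundant subset with the same model.

(c) Let a CFT consist of one rule and one fact whose arguments are constants or variables. Then it is irredundant, or it has the same model as its fact.

**Proof.** (a) Suppose the answers of two distinct derivations have a common ground instance. At a topmost node where they differ, two distinct clauses have heads that match the same subatom.

(b) Keep the most general facts.

(c) Let $J_r$ be the answer that uses the rule $r$ times, and let $J_0=p(a_1,\ldots,a_m)$. Suppose $J_e$ is an instance of $J_f$ with $e\ne f$. Then $e>f$ by Lemma 1. Descending $f$ times to the holes shows that $J_r$ is an instance of $J_0$, where $r=e-f$.

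If $a_i$ is a constant, then the $i$-th argument of the rule's head must be its hole. If $a_i=a_j$ is a variable, then arguments $i$ and $j$ of $J_r$ are equal. That variable occurs exactly once in each of them, at the $r$-fold repetition of the path to the hole. So these two paths are equal. Descending along them $r-1$ times shows that arguments $i$ and $j$ of $J_1$ are equal.

Thus $J_1$ is an instance of $J_0$, and by induction so is every answer. □

The following lemma is our only use of openness. It plays the role of compactness with respect to containment in [AIS92].

**Lemma 5** Over an open alphabet, if $M(P)\subseteq M(Q)$, then every answer $A$ of $P$ is an instance of an answer of $Q$.

**Proof.** Replace the variables of $A$ by distinct ground terms whose root symbols occur in neither $P$ nor $Q$. The result is an instance of an answer $B$ of $Q$. Since $B$ does not contain those root symbols, each inserted term lies within the value of a variable of $B$. Changing these terms back to variables exhibits $A$ as an instance of $B$. □

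We now describe atoms by sets of features. A *path* is a word of pairs $(f,j)$, each meaning "the functor here is $f$; go to its $j$-th argument". A *position* is a pair $(i,\pi)$ of an argument index and a path. The set $feat(A)$ contains two kinds of *features*:

- a *node feature* $((i,\pi),f)$ whenever $A$ has the functor $f$ at the position $(i,\pi)$;
- a *link feature* $\{(i,\pi),(i',\pi')\}$ whenever these two distinct positions carry the same variable.

This set determines the arguments of $A$ up to renaming.

Order positions by argument index, then by length of path, and then lexicographically. Order node features by position and then by functor. Order link features by their larger and then their smaller position, and put them below all node features. For finite sets of features, write $X<Y$ if the greatest element of the symmetric difference lies in $Y$. Write $A\prec B$ if $feat(A)<feat(B)$. This is a linear order on $p$-atoms.

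For a tuple $\bar\pi=(\pi_1,\ldots,\pi_m)$ of paths, the *shift* by $\bar\pi$ sends $(i,\pi)$ to $(i,\pi_i\pi)$. It acts on features and preserves their order.

The *skeleton* of a clause consists of its head predicate and, for each body atom, its predicate and the tuple of paths to its holes. The *offset* $\bar\pi_\nu$ of a node $\nu$ of a derivation is the componentwise concatenation of these tuples from the root down to $\nu$. If $H_\nu$ is the head at $\nu$, then

$$feat(ans(d))=\bigsqcup_\nu\ \bar\pi_\nu\cdot feat(H_\nu). \tag{1}$$

The union is disjoint. In fact, the node that contributes a feature, which we call its *owner*, is determined by the skeletons alone. To see this, let $(i,\pi)$ be a position in the feature. Distinct holes are distinct leaves of a head, so the nodes whose $i$-th offset is a prefix of $\pi$ form a chain. No feature of a head lies at or below a hole, so the owner is the last node of this chain.

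**Lemma 6**

(a) If $B$ is a proper instance of $A$, then $A\prec B$.

(b) Replacing a subderivation by one with the same root predicate and a $\prec$-smaller answer makes the whole answer $\prec$-smaller.

(c) A proper subderivation has a $\prec$-smaller answer than any derivation or subderivation containing it.

**Proof.** (a) The atom $B$ has all node features of $A$. If it has no others, then it arises by identifying variables, and it has strictly more link features.

(b) This follows from (1), since shifts preserve the order.

(c) It suffices to treat a child of the root. Let $i$ be the greatest index for which the $i$-th argument of the head is not just a hole of that child. It exists by Definition 1(c). The two answers agree in all arguments after $i$, and the $i$-th argument of the parent's answer properly contains that of the child's. So the parent's answer has a node feature in argument $i$ that exceeds every node feature of the child's answer in arguments $1,\ldots,i$. □

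Call a derivation *short* if each branch has at most $2k$ nodes. The number of short derivations of a program is bounded by a constant.

**Lemma 7** If a derivation $d$ of $P$ uses a clause $C$, then some short derivation $d'$ of $P$ uses $C$ and satisfies $ans(d')\preceq ans(d)$.

**Proof.** Mark a node labelled $C$. A branch splits into two segments: the nodes whose subtrees contain the mark, and the remaining nodes. If the branch has more than $2k$ nodes, then one segment contains two nodes with the same label. Replace the subtree of the upper one by that of the lower one. The mark survives, the tree shrinks, and the answer decreases by Lemma 6. Repeat until the derivation is short. □

## 4 Inferring Clauses

In this section and the next, $S$ is a nonempty sample of total length $n$. A program is *admissible* if it consists of $S$-clauses. An admissible program is a *cover* if its model contains $S$. It is *incomplete* if it is not a cover but is a subset of one. The empty program is incomplete, because the fact $p(x_1,\ldots,x_m)$ is a cover.

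Let $\Pi_0$ be the set of paths that occur in subatoms of members of $S$. Let $\Pi$ be the set of concatenations of at most $2k$ members of $\Pi_0$. Let $U$ be the set of features with paths in $\Pi$ and functors from $S$. All three sets have polynomial size.

Let $\mathcal W$ be the set of $p$-atoms whose functors occur in $S$ and whose positions all have paths in $\Pi$. It is closed under generalization, and it contains the answers of all short derivations of admissible programs. Each $A\in\mathcal W$ satisfies $feat(A)\subseteq U$ and $\rho(A)\le m\,\sharp\Pi$.

**Definition 3** Let $K$ be incomplete. For a cover $P\supseteq K$, let $new(K,P)$ be the $\prec$-least answer of a derivation of $P$ that uses a clause outside $K$. The *threshold* of $K$ is

$$thr(K)=\max\{\,new(K,P)\mid P\supseteq K\text{ is a cover}\,\}.$$

A *child* of $K$ is an admissible program $K\cup\{\text{clauses of }d\}\ne K$, where $d$ is a short derivation with answer $thr(K)$.

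By Lemma 7, $new(K,P)$ exists and is attained by a short derivation. In particular, $thr(K)\in\mathcal W$.

The *search tree* has the empty program as its root. Its incomplete nodes have the children just defined, and its other nodes are leaves. Its depth is at most $k$. Figure 2 shows the inference algorithm. Profiles are defined in Section 5.

```
procedure INFER;
    S := empty sample;  Q := empty program;
    for each example w do
        add w to S;
        if w is not in M(Q) then
            build the search tree for S;
            Q := a cover in the tree with least profile;
        output Q;
```

Figure 2: Algorithm for inferring irredundant programs

The threshold is a maximum over possibly exponentially many covers. It can be computed because a lower bound in a lexicographic order is a short disjunction of conjunctions of features.

**Lemma 8** Given an admissible $K$ that is not a cover, we can decide in polynomial time whether $K$ is incomplete, and if so compute $thr(K)$.

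**Proof.** For $X\subseteq U$, call a cover $P\supseteq K$ *good* if $feat(new(K,P))\ge X$. It suffices to decide whether a good cover exists. The case $X=\emptyset$ tells whether $K$ is incomplete. The greatest feasible $X$ is $feat(thr(K))$, and it is found by trying the features of $U$ in decreasing order.

A set $Y\subseteq U$ satisfies $Y\ge X$ if and only if it includes a member of

$$\mathcal X=\{X\}\cup\bigl\{\,\{\varphi\}\cup\{\psi\in X\mid\psi>\varphi\}\ \bigm|\ \varphi\in U\setminus X\,\bigr\}.$$

A *guess* consists of

1. a list of at most $k-\sharp K$ skeletons with paths in $\Pi_0$, which stand for the new clauses; and
2. a set $X_d\in\mathcal X$ for each short derivation $d$ that is built from $K$ and the list and uses an entry of the list.

The number of such $d$ is bounded by a constant, so there are polynomially many guesses.

Given a guess, pass each feature of each $X_d$ to its owner in $d$ and remove the offset. Each entry of the list thereby receives a set of required features. Build a clause with that skeleton as follows. Its head has exactly the functors named in the hole paths and in the required features, including those along their paths. The remaining positions carry variables, which are distinct except where required link features identify them.

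Discard the guess if this construction fails or does not give $S$-clauses. Otherwise, add the clauses to $K$ and test whether the result is a good cover. The test takes polynomial time by Lemmas 2 and 7.

**Claim.** If a good cover $P$ exists, then some guess passes the test.

Take the skeletons of $P\setminus K$. Since $P$ is good, we can choose each $X_d\subseteq feat(ans(d))$, with the answer computed in $P$. Let $C'$ be the clause built for $C\in P\setminus K$.

Every functor placed in $C'$ stands at the same position in $C$, and positions identified in $C'$ carry the same variable in $C$. The holes are the same and take part in no link. Thus $C'$ is context-free and has $C$ as an instance. Hence $C'$ is an $S$-clause, and the constructed program is a cover.

The positions of a required link carry variables in $C$, so they receive no functor in $C'$. Therefore $C'$ has all its required features. By (1), the answer of each $d$ in the constructed program still has all features of $X_d$. By Lemma 7, this cover is good. □

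**Lemma 9** The search tree has polynomial size and can be built in polynomial time.

**Proof.** To list the children of an incomplete $K$, enumerate the skeletons of the new clauses and a short derivation $d$ that uses all of them. If $ans(d)=thr(K)$, then (1) determines the new heads: distribute $feat(thr(K))$ among the owners. So each of polynomially many choices gives at most one child, which we check directly. The depth of the tree is at most $k$. □

## 5 Finding a Minimal Hypothesis

Let $\Theta$ be the set of thresholds of the incomplete nodes of the search tree. Define the *zone* of a $p$-atom $A$ by

$$zone(A)=\begin{cases}\sharp\{\theta\in\Theta\mid\theta\preceq A\}&\text{if }A\in\mathcal W,\\ \sharp\Theta+1&\text{otherwise.}\end{cases}$$

The *level* of $A$ is the pair $(zone(A),\rho(A))$. Levels are well-ordered lexicographically. A proper instance of $A$ has a strictly higher level than $A$. This follows from Lemmas 1 and 6(a), since $\mathcal W$ is closed under generalization.

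**Definition 4** The *profile* of a program assigns to each level the number of its derivations whose answers have that level. Of two different profiles, the smaller is the one with the smaller number at the first level where they differ.

These numbers are finite, and profiles are linearly ordered. Comparing unambiguous grammars by counting derivations is a classical idea; see [BCNSW23]. The next lemma shows that irredundancy suffices when we count answers in place of ground atoms.

**Lemma 10** Over an open alphabet, if $P$ is irredundant and $M(P)\subsetneq M(Q)$, then $P$ has a smaller profile than $Q$.

**Proof.** We show by induction on the level $\lambda$ that, if the profiles agree below $\lambda$, then every answer of $P$ at level $\lambda$ is an answer of $Q$.

Distinct derivations of $P$ have distinct answers. So the induction hypothesis and the equality of the counts imply that $P$ and $Q$ have the same answers below $\lambda$. Let $A$ be an answer of $P$ at level $\lambda$. By Lemma 5 it is an instance of an answer $B$ of $Q$. If it were a proper instance, then $B$ would lie below $\lambda$ and be an answer of $P$, contrary to irredundancy. Hence $A=B$.

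If the profiles were equal, then the two programs would have the same answers and the same model. So there is a first level where they differ. At that level, the statement just proved shows that $P$ has the smaller count. □

**Lemma 11** The search tree contains a cover whose profile is least among all covers.

**Proof.** There are finitely many covers. Let $P$ have the least profile, and let $K$ be a largest node of the tree with $K\subseteq P$. If $K$ is a cover, then its profile is at most that of $P$, and we are done.

Suppose that $K$ is incomplete, and put $A=new(K,P)$. If $A=thr(K)$, then a short derivation of $P$ attaining $new(K,P)$ gives a child of $K$ inside $P$. This contradicts the choice of $K$. So $A\prec thr(K)$. Both atoms lie in $\mathcal W$, and $thr(K)\in\Theta$. Hence $zone(A)<zone(thr(K))$.

Take a cover $P'\supseteq K$ with $new(K,P')=thr(K)$. In all zones up to $zone(A)$, the derivations of $P'$ are exactly those of $K$. In these zones $P$ has all derivations of $K$ and at least one more. Thus $P'$ has a smaller profile than $P$, a contradiction. □

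**Lemma 12** The profiles of two covers can be compared in polynomial time.

**Proof.** Put $r_{\max}=\max\{m\,\sharp\Pi,\ (n+b)^{2s}\}$.

**Claim 1.** If the profiles differ, then the first difference has rank at most $r_{\max}$.

This is clear unless the first difference is in the last zone. In that case, it occurs at the first rank where the total numbers of derivations differ.

For the first cover, let $D_q(x)=\sum_d x^{\rho(ans(d))}$, summed over the derivations with root predicate $q$. These series solve the system

$$y_q=\sum_C x^{\rho(\text{head of }C)}\prod_j y_{q_j}, \tag{2}$$

where $C$ ranges over the clauses for $q$, and $q_j$ ranges over the body predicates of $C$. Define $D'_q$ and $y'_q$ likewise for the second cover. Together we have $2s$ equations of degree at most $n+b$ in $2s+1$ complex unknowns.

Heads of rules have positive rank, so at $x=0$ the Jacobian of the system with respect to $(y,y')$ is the identity. Near the point $(0,D(0),D'(0))$, the solution set is therefore a smooth curve parametrized by $x\mapsto(x,D(x),D'(x))$.

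Bézout's inequality [Hei83] bounds the sum of the degrees of the irreducible components of a solution set by the product of the degrees of the equations. So the component $\Gamma$ through this point has degree at most $(n+b)^{2s}$. If $D_p\ne D'_p$, then the hyperplane $y_p=y'_p$ does not contain $\Gamma$. It meets $\Gamma$ at this point with multiplicity equal to the order of $D_p-D'_p$. That order is thus at most $\deg\Gamma$, which proves the claim. (Bounds of this kind are known; see [BCNSW23].)

**Claim 2.** The counts of a cover at all levels of rank at most $r_{\max}$ are computable in polynomial time.

Let $\theta\in\Theta$. An atom $A$ satisfies $A\prec\theta$ if and only if there is a $\varphi\in feat(\theta)$ such that the features of $A$ that are $\ge\varphi$ form exactly the set

$$Y=\{\psi\in feat(\theta)\mid\psi>\varphi\}.$$

This $\varphi$ is then unique. Fix $\theta$ and $\varphi$. Say that a clause is *allowed* at an offset $\bar\pi\in\Pi^m$ if its head, shifted by $\bar\pi$, has all its paths in $\Pi$ and has no feature $\ge\varphi$ outside $Y$. Define

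$$G_{q,\bar\pi}(x,z)=\sum_C x^{\rho(H)}\,z^{\sharp(Y\,\cap\,\bar\pi\cdot feat(H))}\prod_j G_{q_j,\bar\pi\bar\eta_j}(x,z).$$

Here $C$ ranges over the clauses for $q$ allowed at $\bar\pi$, its head is $H$, and its $j$-th body atom has predicate $q_j$ and hole paths $\bar\eta_j$. Offsets grow strictly in total length, so this is an acyclic recursion on polynomially many indices.

By (1), the coefficient of $x^rz^{\sharp Y}$ in $G_{p,(\varepsilon,\ldots,\varepsilon)}$ counts the derivations whose answers lie in $\mathcal W$, have rank $r$, and meet the condition for $\varphi$. Summing over $\varphi$ counts those with answers in $\mathcal W$ below $\theta$. Omitting the conditions on features counts those with answers in $\mathcal W$. Iterating (2) gives the total counts. The count in each zone is a difference of these numbers.

We discard powers of $x$ above $r_{\max}$ throughout. Every remaining coefficient counts trees with at most $br_{\max}+1$ nodes labelled by at most $k$ clauses, so it has polynomially many digits. □

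**Theorem 13** *Fix $k,m,b,s$ and an open alphabet. Given a nonempty sample $S$, we can compute in polynomial time a program $Q\in\mathrm{CF}$ such that $S\subseteq M(Q)$ and no irredundant $P\in\mathrm{CF}$ satisfies $S\subseteq M(P)\subsetneq M(Q)$.*

**Proof.** Let $Q$ be a cover of least profile in the search tree. It is computable in polynomial time by Lemmas 2, 9 and 12. By Lemma 11, its profile is least among all covers.

Suppose that such a $P$ exists. Its $S$-clauses form an irredundant cover whose model is properly contained in $M(Q)$. By Lemma 10 this cover has a smaller profile than $Q$, a contradiction. □

**Theorem 14 (Theorem A)** *Fix $k,m,b,s$ and an open alphabet. The algorithm of Figure 2 is consistent and conservative, has polynomial update time, and outputs programs in $\mathrm{CF}$. It identifies the model of every irredundant program in $\mathrm{CF}$ from positive data.*

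**Proof.** Only identification remains to be shown. Let $L$ be the target. Each conjecture was computed from a subset of $L$. By Theorem 13, no conjectured model properly contains $L$.

By Lemma 3, from some point on every program consistent with the sample has a model containing $L$. As soon as this holds, the current conjecture has model exactly $L$, and it is never changed. □

## 6 Programs with Redundant Answers

We now prove Theorem B. The construction adapts the classical method of recognizing invalid computations with two tapes [Gri68]. A fixed program $N$ accepts incorrect computation histories. Either of two extra rules adds the same finitely many atoms to its model, unless a certain computation halts. A machine with a bounded number of clauses must take a risk on the outcome of that computation, and we diagonalize against its choice.

Let $\phi_i$ be the $i$-th partial computable function. In one move, a *queue machine* removes the first letter of its queue, changes state and appends a word. Such machines simulate Turing machines [Man74]. By circulating a dummy letter, we may assume that the queue is never empty. Fix a deterministic queue machine that, on a code of $i$, halts in state $H_\delta$ if $\phi_i(i)=\delta\in\{0,1\}$, and otherwise runs forever.

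Let $\Lambda$ consist of the queue letters $a$, the words $qa$ with $q$ a non-halting state, the letters $H_0,H_1$, and a new letter $\star$. No member of $\Lambda$ is a prefix of another. On $\Lambda'=\Lambda\setminus\{H_0,H_1\}$ define

$$g(a)=a,\qquad g(\star)=\varepsilon,\qquad g(qa)=uq',$$

where the machine in state $q$, on removing $a$, appends $u$ and enters $q'$. A *step* rewrites $\ell y$ to $y\,g(\ell)$ for $\ell\in\Lambda'$. The *run* from a word is the sequence of words obtained by repeated steps.

The word $yqy'$ represents state $q$ with queue $y'y$. So we can compute from $i$ a word $w_i$ with two properties:

- every word in its run begins with a member of $\Lambda\setminus\{\star\}$;
- the run ends in a word beginning with $H_\delta$ if and only if $\phi_i(i)=\delta$.

The set $\Sigma_*$ consists of the following functors. The unary ones are the letters and states above, four new symbols $c,o,o_0,o_1$, and a symbol $[\ell]$ for each $\ell\in\Lambda'$. The constants are $\bot$ and $\langle\ell\rangle$ for $\ell\in\{\star,H_0,H_1\}$. We write nested unary functors as words. Put

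$$\sigma=o\,o_0o_1,\qquad \alpha_0=o,\quad\beta_0=o_0o_1,\qquad\alpha_1=o\,o_0,\quad\beta_1=o_1 .$$

Thus $\alpha_\delta\beta_\delta=\sigma$, and $\beta_\delta$ begins with $o_\delta$. The program $N$ has the following clauses, for both values of $\delta$ and all $\ell$ for which they are defined:

$$\begin{array}{lll}
\text{(N1)}& p(cW,X)\ {:}{-}\ p(W,X)\\
\text{(N2)}& p(\sigma[\ell]W,\ \ell X)\ {:}{-}\ p(W,X)\\
\text{(N3)}& p(\sigma[\ell]W,\ \ell'X),\quad p(\sigma\langle\ell\rangle,\ \ell'X)&\ell'\in\Lambda\setminus\{\ell\}\\
\text{(N4}_\delta)& p(\beta_\delta[\ell]\alpha_\delta W,\ g(\ell)X)\ {:}{-}\ p(W,X)\\
\text{(N5}_\delta)& p(\beta_\delta\langle\star\rangle,\bot),\quad p(\beta_\delta\langle H_\delta\rangle,\bot)\\
\text{(N6)}& p(\alpha_\delta\gamma W,\ X)&\gamma\in\{c,o,o_0,o_1\}\setminus\{o_\delta\}\\
\text{(N7)}& \text{the head of each rule above, with }cW\text{ for }W,\text{ as a fact.}
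\end{array}$$

Let $k=\sharp N+1$, and fix any $k'$. For an index $i$, put $w=\star^{k'+1}w_i$. The first $k'+1$ steps of the run from $w$ delete the stars. Define

$$E_\delta:\quad p(c\alpha_\delta W,\ wX)\ {:}{-}\ p(W,X),$$

$$u_r=p\bigl(c(\sigma[\star])^r\sigma\langle\star\rangle,\ w\bot\bigr)\quad(0\le r\le k'),$$

$$L_i=M(N)\cup\{u_0,\ldots,u_{k'}\}.$$

**Lemma 15** If $\phi_i(i)$ is undefined or differs from $\delta$, then $M(N\cup\{E_\delta\})=L_i$. Hence every $L_i$ is the model of a program in $\mathrm{CFT}(k,2)$.

**Proof.** The atom $u_r$ is derived from $p(\beta_\delta\langle\star\rangle,\bot)$ by $r$ uses of (N4$_\delta$) and one use of $E_\delta$. Conversely, $L_i$ is closed under the rules of $N$, because a rule applied to $u_r$ gives an instance of (N7). It remains to show closure under $E_\delta$.

The first argument of every head of $N$ begins with $c$, $o$, $o_0$ or $o_1$. It begins with $o_\delta$ only in (N4$_\delta$), in (N5$_\delta$), and in the facts (N7) made from (N4$_\delta$). By induction on derivations, every $v\in L_i$ therefore has the form

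$$p\bigl(\beta_\delta[\ell_1]\alpha_\delta\cdots\beta_\delta[\ell_r]\alpha_\delta W_0,\ \ g(\ell_1)\cdots g(\ell_r)X_0\bigr),\qquad r\ge0,$$

where either $p(W_0,X_0)$ is a fact (N5$_\delta$), or $W_0$ begins with a member of $\{c,o,o_0,o_1\}\setminus\{o_\delta\}$. The rule $E_\delta$ turns $v$ into

$$v^+=p\bigl(c\,\sigma[\ell_1]\cdots\sigma[\ell_r]\alpha_\delta W_0,\ \ w\,g(\ell_1)\cdots g(\ell_r)X_0\bigr).$$

We try to prove $v^+$ from $N$, starting with (N1). Let $y_0=w,y_1,\ldots$ be the run from $w$. As long as $y_{j-1}$ begins with $\ell_j$, the rule (N2) applies and leaves the goal

$$p\bigl(\sigma[\ell_{j+1}]\cdots\sigma[\ell_r]\alpha_\delta W_0,\ \ y_j\,g(\ell_{j+1})\cdots g(\ell_r)X_0\bigr).$$

If some $y_{j-1}$ begins with a different member of $\Lambda$, then (N3) finishes the proof. Otherwise we reach $p(\alpha_\delta W_0,y_rX_0)$.

This goal is an instance of (N6), or it equals $p(\sigma\langle\ell\rangle,y_r\bot)$ with $\ell\in\{\star,H_\delta\}$. In the latter case (N3) applies unless $y_r$ begins with $\ell$. For $\ell=H_\delta$ this is excluded by hypothesis. For $\ell=\star$ it implies $r\le k'$ and $\ell_1=\cdots=\ell_r=\star$, so $v^+=u_r$. In all cases $v^+\in L_i$. □

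**Lemma 16** Given $i$ and $R\in\mathrm{CFT}(k',2)$ with $u_0,\ldots,u_{k'}\in M(R)$, we can compute $\delta\in\{0,1\}$ such that $\phi_i(i)=\delta$ implies $M(R)\ne L_i$.

**Proof.** Find a proof of each $u_r$ from $R$. If each of them is a single fact, put $\delta=0$. Otherwise choose an $r$ whose proof has a rule at its root. That rule has the form

$$p(\xi W,\eta X)\ {:}{-}\ p(W,X), \tag{3}$$

where $\xi$ is a prefix of $c(\sigma[\star])^r\sigma$, the word $\eta$ is a prefix of $w$, and $\xi,\eta$ are not both empty. Let $v$ be the body atom in this proof of $u_r$. Put $\delta=1$ if the first argument of $v$ begins with $o_1$, and $\delta=0$ otherwise.

Assume that $\phi_i(i)=\delta$ and $M(R)=L_i$. We use the following observation. Suppose that the first argument of a goal is a suffix of $c\,\sigma[\ell_1]\cdots\sigma[\ell_t]\sigma e$, with $e$ a constant. Then (N6) and (N7) never apply in a proof of the goal from $N$. If the suffix begins with $c$ or $o$, the proof uses only (N1)–(N3). If it begins with $o_\delta$, the proof uses only (N4$_\delta$) and (N5$_\delta$).

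*Case 1: all $k'+1$ proofs are single facts.* Some $u_r$ and $u_{r'}$ with $r<r'$ are instances of the same fact. The first argument of this fact ends in a variable. That variable does not occur in the second argument, because the two arguments of $u_r$ end in different constants. Hence $M(R)$ contains

$$p\bigl(c(\sigma[\star])^r\sigma\bot,\ w\bot\bigr).$$

An attempt to prove this atom from $N$ is forced through (N1) and $r$ uses of (N2), and then no clause applies. So the atom is not in $L_i$, a contradiction.

*Case 2: the rule (3) was chosen.* Let $\ell_1,\ldots,\ell_t$ be the prefixes removed in the run from $w$. The first $k'+1$ of them are $\star$. Put

$$u=p\bigl(c\,\sigma[\ell_1]\cdots\sigma[\ell_t]\sigma\langle H_\delta\rangle,\ \ w\,g(\ell_1)\cdots g(\ell_t)\bot\bigr).$$

An attempt to prove $u$ from $N$ follows the run, and (N3) never applies. So $u\notin L_i$. The head of (3) matches $u$. Let $v'$ be the resulting body atom. We show that $v'\in M(N)$. This gives $v'\in M(R)$ and then $u\in M(R)$, a contradiction.

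We have $v\in M(R)=L_i$. Since $\xi$ and $\eta$ are not both empty, $v$ is none of $u_0,\ldots,u_{k'}$. So $v\in M(N)$, and by the choice of $\delta$ its first argument begins with $c$, $o$ or $o_\delta$.

Suppose that it begins with $c$ or $o$. The proof of $v$ ends in a fact (N3) with $[\star]$ or $\langle\star\rangle$. The atom $v'$ arises from $v$ by replacing $\langle\star\rangle$ with a term beginning with $[\star]$, and $\bot$ with another term. So the same proof works for $v'$, using the version of the last fact that has $[\star]$.

Suppose that it begins with $o_\delta$. The proof of $v$ uses (N4$_\delta$) with $\ell=\star$, and (N5$_\delta$). So the second argument of $v$ is $\bot$, that is, $\eta=w$. Since $g(\star)=\varepsilon$, there is a $j\le r+1$ with

$$v'=p\bigl(\beta_\delta[\ell_j]\alpha_\delta\cdots\beta_\delta[\ell_t]\alpha_\delta\,\beta_\delta\langle H_\delta\rangle,\ \ g(\ell_j)\cdots g(\ell_t)\bot\bigr).$$

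This atom follows from (N4$_\delta$) and (N5$_\delta$). □

**Theorem 17 (Theorem B)** *Let $k=\sharp N+1$ and $\Sigma_*\subseteq\Sigma_0$. For no $k'$ does a computable conservative machine with conjectures in $\mathrm{CFT}(k',2)$ identify all models of programs in $\mathrm{CFT}(k,2)$ from positive data.*

**Proof.** Suppose that such a machine exists. Let $T$ be the finite set given by Lemma 3 for the language $M(N)$ and the class $\mathrm{CFT}(k',2)$. It does not depend on $i$, so it can be built into the following procedure.

Given $i$, feed the machine an effective enumeration of $L_i$. Wait for a conjecture $R$ whose model contains $T$ and $u_0,\ldots,u_{k'}$. This condition is decidable. It is eventually met, because the machine identifies $L_i$ by Lemma 15. Output the value $\delta$ of Lemma 16.

By the choice of $T$, we have $L_i\subseteq M(R)$. The conservative machine therefore never abandons $R$, and so $M(R)=L_i$.

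The procedure computes a total function. Apply it to its own index $i$. Then $\phi_i(i)=\delta$, and Lemma 16 gives $M(R)\ne L_i$, a contradiction. □

## 7 Conclusion

Over an open alphabet, consistent and conservative inference with polynomial update time extends to irredundant context-free programs with any fixed numbers of clauses, arguments, body atoms and predicates. It does not extend to all context-free transformations. For those, with the same kind of conjectures, conservative inference is not even computable.

The exponent of our algorithm grows quickly with the parameters, and we have proved no polynomial bound on the number of its updates. Irredundancy is a promise about the target, and the algorithm does not test it. We have also made no attempt to minimize the number of clauses in Theorem B. The least $k$ for which that theorem holds remains open.
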